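\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\def\Reals{{\mathbb R}}
\def\Exp{{\mathbf E}}
\def\deq{:=}
\def\eps{\varepsilon}
\def\dif{\,{\mathrm d}}
\def\cM{{\mathcal M}}
\def\cV{{\mathcal V}}
\def\clk{{\mathsf t}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{Flow stability and the exact order of Maurey's constant\\
for neural stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
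\maketitle

\begin{abstract}
A neural stochastic differential equation (SDE) realizes a function of its initial condition as the expectation of a linear readout of its final state. Averaging $N$ independent runs approximates this function with mean squared error $V/N$. Veeravalli and Raginsky bounded $V$ in terms of a stability functional of the noise-free flow, with a prefactor that can be exponential in the dimension. Contraction theory gives bounds that are linear in the dimension, but these can be exponential in the time horizon even when the flow is stable. We determine the worst-case value of $V$, up to absolute constants, jointly in the dimension, the horizon, the two ellipticity constants, the stability functional, and the one-sided Lipschitz constant of the drift. Neither exponential loss is necessary. The upper bound holds in every dimension, with constant $16$. The matching lower bound holds in every dimension $d\ge3$, for all values of the other parameters and for every input distribution. It shows, in particular, that stability of the noise-free flow does not by itself control $V$, even for additive noise.
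\end{abstract}

\section{Introduction}

Many models in machine learning compute an average of random features,
\begin{align}\label{eq:rep}
F(x)=\int_\Omega \Phi(x;\omega)\,\mu(\mathrm d\omega).
\end{align}
The best-known instance is the integral representation behind the approximation theorem of \citet{barron}, in which each feature is a single neuron. Such a representation can be made finite by \emph{Maurey's empirical method}. If $\omega_1,\dots,\omega_N$ are drawn independently from $\mu$ and $\hat F_N\deq N^{-1}\sum_i\Phi(\cdot;\omega_i)$, then for any input distribution $\pi$
\begin{align}\label{eq:Maurey}
\Exp\|F-\hat F_N\|^2_{L^2(\pi)}=\frac{V_\pi(F)}{N},\qquad V_\pi(F)\deq\int\var_{\omega\sim\mu}[\Phi(x;\omega)]\,\pi(\mathrm dx).
\end{align}
Thus the number of samples needed for a given accuracy is determined by $V_\pi(F)$, which we call \emph{Maurey's constant}.

In a neural SDE \citep{tzen,li}, $\omega$ is a Brownian path and $\Phi(x;\omega)=\langle\alpha,X_T\rangle$, where $\mathrm dX_t=f(X_t)\dif t+g(X_t)\dif W_t$ and $X_0=x\in\Reals^d$. \citet{vr} studied Maurey's constant for these models when the eigenvalues of $gg^\top$ lie in an interval $[\lambda_0,\lambda_1]$. By combining heat kernel estimates with a controllability argument, they bounded it in terms of $S_T(f)$, the time integral of the squared Lipschitz constant of the flow of $\dot x=f(x)$. Their bound contains a $(d/2)$th power, and they suggested that exponential growth in $d$ is typical. A different route is offered by stochastic contraction theory \citep{pts,jlc}. It yields bounds that are linear in $d$, but it replaces $S_T(f)$ by the majorant $H(T)=\int_0^Te^{2Mt}\dif t$, where $M$ is a one-sided Lipschitz constant of $f$. Any transient expansion forces $M>0$, and then $H(T)$ grows exponentially in $T$, however stable the flow may be in the long run.

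In this paper, we find the true order of Maurey's constant in terms of all of these quantities. Our main result (Theorem~\ref{thm:main}) says that, for $d\ge3$, its largest value over models with $S_T(f)\le S$ and one-sided Lipschitz constant at most $M$ is
\begin{align}\label{eq:informal}
\sup V_\pi(F)\asymp|\alpha|^2d\lambda_1S\cdot\min\Big\{1+M_+S,\ \log\Big(1+\frac{\theta H(T)}{S}\Big)\Big\},\qquad \theta\asymp\frac1d+\Big(1-\frac{\lambda_0}{\lambda_1}\Big)^2.
\end{align}
So the exponential prefactor of \citet{vr} can be dropped, and the majorant $H(T)$ of contraction theory enters only through a logarithm. The upper bound comes from a discrete variation-of-parameters formula, applied on a suitably chosen final stretch of the time interval. Most of the work goes into the lower bound. There we use fast auxiliary coordinates that are held away from the origin by the noise but collapse without it, so that the diffusion and the noise-free flow see two different drifts.

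\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_2$ for the $L^2$ norm of a random vector, $f_*$ for the Jacobian of $f$, and $\Lip(f)$ for its Lipschitz constant. We set $r_+\deq\max\{r,0\}$. The letter $c$ stands for positive absolute constants that may change from line to line, and $\asymp$ means equality up to absolute constant factors.

\section{The set-up and earlier bounds}\label{sec:setup}

Fix $T>0$, $\alpha\in\Reals^d$, and a probability measure $\pi$ on $\Reals^d$. The model is
\begin{align}\label{eq:SDE}
\mathrm dX_t=f(X_t)\dif t+g(X_t)\dif W_t,\qquad F(x)=\Exp[\langle\alpha,X_T\rangle\,|\,X_0=x],
\end{align}
where $W$ is a standard Brownian motion in $\Reals^d$. Its Maurey constant is
\[
V_\pi(F)=\int_{\Reals^d}\var[\langle\alpha,X_T\rangle\,|\,X_0=x]\,\pi(\mathrm dx).
\]
We work under the same hypothesis as \citet{vr}:

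\begin{assumption}\label{as:main}
The maps $f$ and $a\deq gg^\top$ are Lipschitz, and $\lambda_0I_d\preceq a(x)\preceq\lambda_1I_d$ for all $x$, where $0<\lambda_0\le\lambda_1$.
\end{assumption}

\noindent The law of $X$ depends on $g$ only through $a$, so we may take $g=a^{1/2}$, which is Lipschitz. Let $\varphi_t$ be the flow of $\dot x=f(x)$, and put
\[
\ell(t)\deq\Lip(\varphi_t),\qquad S_T(f)\deq\int_0^T\ell(t)^2\dif t,\qquad M(f)\deq\sup_{x\ne y}\frac{\langle f(x)-f(y),x-y\rangle}{|x-y|^2}.
\]
When $f$ is $C^1$, we have $\ell(t)=\sup_x\|(\varphi_t)_*(x)\|$ and $M(f)=\sup_x\lambda_{\max}\big(\frac12(f_*(x)+f_*(x)^\top)\big)$. Since $M(f)\le\Lip(f)$, its finiteness is not an extra hypothesis. The result we set out to improve is the following:

\begin{theorem}[\citet{vr}]\label{thm:VR}
Under Assumption~\ref{as:main},
\begin{align}\label{eq:VR}
V_\pi(F)\le k_2|\alpha|^2\left(\frac{\lambda_1S_T(f)}{c_2\lambda_0T}\right)^{d/2}\left(\frac{d\lambda_1}{c_2}S_T(f)+\int_{\Reals^d}|\varphi_T(x)|^2\pi(\mathrm dx)\right),
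\end{align}
where $k_2,c_2$ are the constants in the upper bound of \citet{sheu} on the transition density. They depend on $d$, $T$, the ellipticity constants, and the Lipschitz constants of $f$ and $a$.
\end{theorem}

\noindent Already for $f=0$ and constant $a$, integrating Sheu's bound gives $k_2c_2^{-d/2}\ge1$, so the prefactor in \eqref{eq:VR} is at least $|\alpha|^2(\lambda_1/\lambda_0)^{d/2}$. We will not use density estimates.

Given $M\in\Reals$ and $S>0$, let $\cM$ be the class of all models $(f,g)$ that satisfy Assumption~\ref{as:main} with the given $\lambda_0,\lambda_1$ and have
\[
M(f)\le M,\qquad S_T(f)\le S.
\]
Throughout the paper,
\begin{align}\label{eq:params}
H(t)\deq\int_0^te^{2Ms}\dif s,\qquad\delta\deq\frac12\Big(1-\sqrt{\lambda_0/\lambda_1}\Big),\qquad\theta\deq\Big(\delta+\frac{1-\delta}{\sqrt d}\Big)^2,
\end{align}
and
\begin{align}\label{eq:Gamma}
\Gamma\deq\min\Big\{1+M_+S,\ \log\Big(1+\frac{\theta H(T)}{S}\Big)\Big\}.
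\end{align}
Note that $0\le\delta<1/2$ and $1/d\le\theta\le1$, with $\theta=1/d$ when $\lambda_0=\lambda_1$.

\subsection{The role of contraction}

Gr\"onwall's inequality gives $\ell(t)\le e^{Mt}$, and hence $S_T(f)\le H(T)$. The stochastic counterpart is the mean-square estimate of \citet{pts}. If $Y$ solves $\mathrm dY_t=f(Y_t)\dif t+\sigma\dif W_t$ from $Y_s=X_s$, with a constant $\sigma\ge0$, then It\^o's formula for $e^{-2Mt}|X_t-Y_t|^2$ gives
\begin{align}\label{eq:couple}
\Exp|X_t-Y_t|^2\le d\,\sup_x\|g(x)-\sigma I_d\|^2\,H(t-s),\qquad t\ge s.
\end{align}
In particular, for $\sigma=0$,
\begin{align}\label{eq:PTS}
\Exp|X_t-\varphi_{t-s}(X_s)|^2\le d\lambda_1H(t-s),
\end{align}
so that $V_\pi(F)\le|\alpha|^2d\lambda_1H(T)$. For additive noise, the local Poincar\'e inequality \citep{bgl,cg} removes the factor $d$. A routine combination of these two facts reads as follows:

\begin{lemma}\label{lm:known}
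For $(f,g)\in\cM$, any $X_0=x$, and any Lipschitz $h:\Reals^d\to\Reals$,
\[
\var[h(X_t)]\le\Lip(h)^2\,d\lambda_1\theta H(t).
\]
\end{lemma}

\begin{proof}
Let $\Lip(h)=1$, and take $Y$ as above with $s=0$ and $\sigma=(1-\delta)\sqrt{\lambda_1}$. The eigenvalues of $g$ are within $\delta\sqrt{\lambda_1}$ of $\sigma$, so $\|X_t-Y_t\|_2\le\delta\sqrt{d\lambda_1H(t)}$ by \eqref{eq:couple}. Consider the Euler scheme for $Y$ with step $\Delta=t/n$. Its output, as a function of the standard Gaussian vector used $j$ steps before the last, has squared Lipschitz constant at most $\sigma^2\Delta(1+2M\Delta+\Lip(f)^2\Delta^2)^j$. Applying the Gaussian Poincar\'e inequality and letting $n\to\infty$, we get $\var[h(Y_t)]\le\sigma^2H(t)$. The claim follows from the triangle inequality for standard deviations.
\end{proof}

Lemma~\ref{lm:known} is the best bound we know how to extract from the literature in terms of the parameters of $\cM$, and it makes no use of $S$. Later work has refined \eqref{eq:PTS} in other directions. \citet{jlc} prove a sharp high-probability version, \citet{lmyc} extend it to time-varying contraction metrics, and \citet{mwjs} give high-probability tracking bounds for exponentially stable systems. State-dependent metrics can be used at the price of bounds on their derivatives \citep{ps}. Dimension-free concentration holds if the Hilbert--Schmidt increments of $g$ are included in the contraction rate \citep{dgw}, but under Assumption~\ref{as:main} this can add a term of order $d$ to the rate. Finally, It\^o--Alekseev--Gr\"obner formulas \citep{hhjm,dms,dfjs} do express $X_T-\varphi_T(x)$ through the flow, but they involve its second derivatives, over which we have no control.

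\section{Upper and lower bounds on the variance}\label{sec:bounds}

This section contains the two halves of \eqref{eq:informal}. The upper bound holds for every initial condition and every Lipschitz readout. The lower bound uses only a linear readout.

\subsection{Upper bound via discrete variation of parameters}

Fix $(f,g)\in\cM$ and $X_0=x$, and write $J(t)\deq\int_0^t\ell(s)\dif s$. We first compare $X$ with the flow by transporting local errors to the final time, as in the classical error analysis of ODE solvers \citep{hnw}. The step size is kept positive and then optimized, which is why no second derivatives appear.

\begin{proposition}\label{prop:fan}
For $0<t\le T$,
\[
\Exp|X_T-\varphi_t(X_{T-t})|^2\le4d\lambda_1J(t)\big(1+M_+J(t)\big).
\]
\end{proposition}

\begin{proof}
Fix $\Delta>0$ and $b\in[0,\Delta)$. Let $0=s_0<s_1<\dots<s_n=t$ be the partition whose interior points are $(b+\Delta\mathbb Z)\cap(0,t)$. Then
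\[
X_T-\varphi_t(X_{T-t})=\sum_{j=0}^{n-1}\Big[\varphi_{s_j}(X_{T-s_j})-\varphi_{s_j}\big(\varphi_{s_{j+1}-s_j}(X_{T-s_{j+1}})\big)\Big].
\]
By \eqref{eq:PTS}, the $j$th term has $L^2$ norm at most $\ell(s_j)\sqrt{d\lambda_1H(\Delta)}$. Summing over $j$ and averaging over $b$, we get, with $J=J(t)$,
\[
\|X_T-\varphi_t(X_{T-t})\|_2\le\sqrt{d\lambda_1H(\Delta)}\,(1+J/\Delta).
\]
A comparison of power series shows that $H(\Delta)\le\Delta/(1-M_+\Delta)$ when $M_+\Delta<1$. For $\Delta=J/(1+2M_+J)$, this gives $H(\Delta)\le J/(1+M_+J)$, while $1+J/\Delta=2(1+M_+J)$.
\end{proof}

Next we bound $\ell$ and $J$ in terms of $S$. The first estimate below is a quantitative form of the principle, due to \citet{datko} for linear semigroups, that square integrability forces exponential decay.

\begin{lemma}\label{lm:ell}
We have $J(T)\le2S$. If $M>0$ and $t_*$ is defined by $e^{2Mt_*}=1+2MS$, then for $0<t\le T$
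\[
\ell(t)^2\le\frac{2MS}{1-e^{-2Mt}},\qquad J(t)\le\sqrt{2S/M}+\sqrt{S(t-t_*)_+}.
\]
\end{lemma}

\begin{proof}
The flow property gives $\ell(s+t)\le\ell(s)\ell(t)$. Hence, for $t\le T$, the $(n+1)$-fold convolution of $\ell^2\mathbf 1_{[0,T]}$ at $t$ is at least $\ell(t)^2t^n/n!$. Integrating, we get $\int_0^T\ell(t)^2\frac{t^n}{n!}\dif t\le S^{n+1}$. Dividing by $(2S)^n$ and summing over $n\ge0$ gives $\int_0^Te^{t/(2S)}\ell(t)^2\dif t\le2S$. By Cauchy--Schwarz, $J(T)^2\le2S\int_0^\infty e^{-t/(2S)}\dif t=4S^2$.

The second estimate follows by integrating $e^{-2Ms}\ell(t)^2\le\ell(t-s)^2$ over $s\in[0,t]$. For the third, times up to $t_*$ contribute at most $(e^{Mt_*}-1)/M\le\sqrt{2S/M}$ to $J(t)$, and we apply Cauchy--Schwarz to the remaining times.
\end{proof}

The logarithm in \eqref{eq:Gamma} arises from using Lemma~\ref{lm:known} for as long as possible and Proposition~\ref{prop:fan} only afterwards:

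\begin{proposition}\label{prop:upper}
For every Lipschitz $h:\Reals^d\to\Reals$, $\ \var[h(X_T)]\le16\Lip(h)^2d\lambda_1S\,\Gamma$.
\end{proposition}

\begin{proof}
Let $\Lip(h)=1$, and put $v\deq\var[h(X_T)]/(d\lambda_1S)$, $Q\deq\theta H(T)/S$, and $L\deq\log(1+Q)$. Proposition~\ref{prop:fan} with $t=T$ and the bound $J(T)\le2S$ give
\begin{align}\label{eq:first}
v\le8(1+2M_+S)\le16(1+M_+S).
\end{align}
It remains to prove that $v\le16L$. If $L\le4$, Lemma~\ref{lm:known} gives $v\le Q\le\frac{e^4-1}4L\le14L$. If $L>4$ and $M\le0$, then $v\le8\le2L$ by \eqref{eq:first}.

Now let $L>4$ and $M>0$. Take $t\deq\min\{T,t_*+L/(2M)\}$ and $\Theta\deq h(\varphi_t(X_{T-t}))$. If $t=T$, then $\Theta$ is deterministic. Otherwise $e^{2Mt}-1=(1+2MS)(1+Q)-1\ge2MSQ$. Since $H(T-t)\le e^{-2Mt}H(T)$, Lemmas~\ref{lm:known} and~\ref{lm:ell} then give
\[
\var[\Theta]\le\ell(t)^2d\lambda_1\theta H(T-t)\le d\lambda_1S\cdot\frac{2MSQ}{e^{2Mt}-1}\le d\lambda_1S.
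\]
In both cases, Proposition~\ref{prop:fan} and Lemma~\ref{lm:ell} give
\[
\frac{\Exp|h(X_T)-\Theta|^2}{d\lambda_1S}\le4\Big(2+\big(\sqrt2+\sqrt{L/2}\big)^2\Big)\le10L,
\]
where we used $2\le L/2$. Therefore $\sqrt v\le1+\sqrt{10L}\le4\sqrt L$.
\end{proof}

\subsection{Lower bound via averaging}\label{ssec:lower}

In this subsection $d\ge3$, $\lambda_1=1$, $\alpha$ is the first coordinate vector, and $\pi$ is arbitrary. We write $\cV\deq\sup_{(f,g)\in\cM}V_\pi(F)$ and $n\deq d-2$.

It is well known that additive noise can destabilize a stable system \citep[see, e.g.,][]{scheutzow}. We need to make this effect as large as the constraints on $M(f)$ and $S_T(f)$ allow. We split the state as $x=(z,y,\chi)\in\Reals\times\Reals^n\times\Reals$. Here $z$ is the output, $\chi$ is a clock, and $y$ is a fast Ornstein--Uhlenbeck process whose rescaled value $\xi$ enters the drift of $z$. Without noise, $\xi$ falls to zero almost at once. With noise, $\xi$ is Gaussian and $z$ follows the averaged drift. The next lemma makes this precise; its last step is the averaging method of \citet{khas}. Condition (a) is the form that the constraint $M(f)\le M$ takes in the limit.

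\begin{lemma}\label{lm:avg}
Let $K>|M|$. Let $u(t,z,\xi)$ on $\Reals\times\Reals\times\Reals^n$ and $k(t)$ on $\Reals$ be real functions with $u=0$ and $k=-K$ for $t\notin[0,T]$. Assume that $u$, $\partial_zu$, $\nabla_\xi u$, and $k$ are bounded, and continuous except at finitely many values of $t$. Let $D(t,z)$ be a Lipschitz family of diagonal $n\times n$ matrices with diagonal entries in $[\sqrt{\lambda_0},1]$. Suppose that
\begin{enumerate}
\item[(a)] $\sup\big(-K+\partial_zu+\frac12|\nabla_\xi u|^2\big)<M$;
\item[(b)] $-K+\partial_zu(t,z,\xi)\le k(t)+\Psi(\xi)$, where $\Psi\ge0$ and $\sup_\xi\int_0^\infty\Psi(e^{-s}\xi)\dif s<\infty$;
\item[(c)] $\int_0^T\ell_k(t)^2\dif t<S$, where $\ell_k(t)\deq\sup_{s\in\Reals}\exp\int_s^{s+t}k$.
\end{enumerate}
Put $\bar u(t,z)\deq\Exp\,u(t,z,D(t,z)G)$ with $G\sim N(0,I_n)$, and let $\bar Z$ solve
\begin{align}\label{eq:avg}
\mathrm d\bar Z_t=\big(-K\bar Z_t+\bar u(t,\bar Z_t)\big)\dif t+\mathrm dW^1_t.
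\end{align}
Then $\cV\ge\int\var[\bar Z_T\,|\,\bar Z_0=x_1]\,\pi(\mathrm dx)$.
\end{lemma}

\begin{proof}
We use twice that the variance is lower semicontinuous under convergence in probability, together with Fatou's lemma for the integral over $\pi$.

First mollify $u$ and $k$ in $t$. This preserves (a), by convexity, and it preserves (b). It preserves (c) for narrow mollifiers, since the change in $k$ is small in $L^1(\Reals)$. The resulting functions $\bar u$ are uniformly bounded and uniformly Lipschitz in $z$, and they converge pointwise for all but finitely many $t$. By Gr\"onwall's inequality, the solutions of \eqref{eq:avg} converge almost surely. We may therefore assume that $u$ is bounded, Lipschitz, and $C^1$, with $u=0$ and $k=-K$ for $t\notin[-1,T+1]$.

Let $\beta$ be large; constants in $O(\cdot)$ do not depend on $\beta$. Let $\clk(\chi)$ be the truncation to $[-2,T+2]$ of $-K^{-1}\log(1-\chi/\beta)$, read as $+\infty$ for $\chi\ge\beta$. Then $\Lip(\clk)=O(1/\beta)$. Define
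\[
f(z,y,\chi)\deq\begin{pmatrix}-Kz+u\big(\clk(\chi),z,\sqrt{2\beta}\,y\big)\\-\beta y\\K(\beta-\chi)\end{pmatrix},\qquad g(z,y,\chi)\deq\diag\big(1,D(\clk(\chi),z),1\big).
\]
This model satisfies Assumption~\ref{as:main}. The drift is $C^1$, because $u$ vanishes near the truncation points.

\emph{The bound on $M(f)$.} For $v=(v_1,v_2,v_3)\in\Reals\times\Reals^n\times\Reals$,
\begin{align*}
\langle v,f_*v\rangle-M|v|^2&\le(-K+\partial_zu-M)v_1^2+\sqrt{2\beta}\,|\nabla_\xi u||v_1||v_2|+O(\beta^{-1})|v_1v_3|\\
&\qquad-(\beta+M)|v_2|^2-(K+M)v_3^2\\
&\le\Big(-K+\partial_zu+\frac{\beta}{2(\beta+M)}|\nabla_\xi u|^2-M+O(\beta^{-2})\Big)v_1^2.
\end{align*}
By (a), this is nonpositive for large $\beta$.

\emph{The bound on $S_T(f)$.} Along a noise-free trajectory, $\xi=\sqrt{2\beta}\,y$ decays as $e^{-\beta t}$ and $1-\chi/\beta$ decays as $e^{-Kt}$. So either $u$ vanishes along the trajectory, or it is evaluated at time $s+t$ for some fixed $s\in\Reals$. The Jacobian $(\varphi_t)_*$ has diagonal blocks $\exp\int_0^t(-K+\partial_zu)$, $e^{-\beta t}I_n$, and $e^{-Kt}$. By (b), the first is at most $e^{O(1/\beta)}\ell_k(t)$. The other two have norm at most $e^{-Kt}\le\ell_k(t)$. All other nonzero entries lie in the first row. By the variational equation, they are $O(\sqrt\beta\int_0^te^{-\beta s}\dif s)+O(\beta^{-1})$, uniformly in the starting point and in $t\le T$. Hence $\ell(t)\le\ell_k(t)+O(\beta^{-1/2})$, and (c) shows that $(f,g)\in\cM$ for large $\beta$.

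\emph{Averaging.} Fix $X_0=x$, and write $X_t=(Z_t,Y_t,\chi_t)$, $U_t\deq(\clk(\chi_t),Z_t)$, and $\Xi_t\deq\sqrt{2\beta}\,Y_t$. The process $\chi_t-\beta(1-e^{-Kt})$ is an Ornstein--Uhlenbeck process that does not depend on $\beta$, and $u$ is bounded. Hence, on $[0,T]$,
\[
\|\clk(\chi_t)-t\|_2=O(\beta^{-1}),\qquad\|U_t-U_s\|_2=O(|t-s|^{1/2}).
\]
Let $W'$ be the middle block of $W$. Then $\mathrm d\Xi_t=-\beta\Xi_t\dif t+\sqrt{2\beta}\,D(U_t)\dif W'_t$, and $\|\Xi_t\|_2=O(\sqrt\beta)$. Put $\Delta\deq\beta^{-1/2}$. For $t\ge\Delta$, the vector
\[
G_t\deq\Big(\frac{2\beta}{1-e^{-2\beta\Delta}}\Big)^{1/2}\int_{t-\Delta}^te^{-\beta(t-s)}\dif W'_s
\]
is standard Gaussian and independent of the past up to time $t-\Delta$. Variation of constants on $[t-\Delta,t]$ and the It\^o isometry give
\[
\|\Xi_t-D(U_{t-\Delta})G_t\|_2=O\big(\sqrt\beta e^{-\beta\Delta}+\sqrt\Delta\big)=o(1).
\]
As $u$ and $\bar u$ are Lipschitz, $u(U_t,\Xi_t)-\bar u(t,Z_t)$ therefore differs by $o(1)$ in $L^2$, uniformly in $t\in[\Delta,T]$, from
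\[
E_t\deq u\big(U_{t-\Delta},D(U_{t-\Delta})G_t\big)-\bar u(U_{t-\Delta}).
\]
The process $E$ is bounded and adapted, and $E_t$ has mean zero given the past up to time $t-\Delta$. Thus $\Exp[E_sE_t]=0$ for $|t-s|\ge\Delta$, and $\|\int_\Delta^tE_s\dif s\|_2^2=O(\Delta)$. It follows that $Z$ satisfies the integral form of \eqref{eq:avg} up to an error that is $o(1)$ in $L^2$, uniformly on $[0,T]$. By Gr\"onwall's inequality, $Z_T\to\bar Z_T$ in $L^2$ as $\beta\to\infty$.
\end{proof}

We will choose $u$ so that the output expands at a rate $\nu(t)$ in the presence of noise and at a smaller rate $k(t)$ in its absence. The following definition collects the constraints on these two rates. A \emph{schedule} consists of a duration $T'\in(0,T)$, a continuous and piecewise $C^1$ function $w:[0,T']\to(0,\infty)$, and a piecewise continuous function $k:[0,T']\to\Reals$, such that, with $\nu\deq\dot w/(2w)$,
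\begin{gather}
k\le\nu\le M-1/w,\qquad\theta w(\nu-k)^2\le M-k,\label{eq:S1}\\
\frac16\le\int_0^{T'}\frac{\mathrm dt}{w(t)}\le3,\label{eq:S2}\\
\Sigma\deq\int_0^{T'}\max_{0\le s\le T'-t}\exp\Big(2\int_s^{s+t}k\Big)\dif t<S.\label{eq:S3}
\end{gather}

\begin{proposition}\label{prop:realize}
Every schedule satisfies $\cV\ge c\,d\theta\,w(T')$.
\end{proposition}

\begin{proof}
Shift the schedule to the interval $[t_0,T]$, where $t_0=T-T'>0$. Put $r\deq\sqrt w$, and extend $r$ continuously by constants outside this interval. Split $\xi=(\xi',\xi'')\in\Reals^m\times\Reals^{m'}$, where $m=\lceil n/2\rceil$ and $m'=\lfloor n/2\rfloor$, and split $G=(G',G'')$ in the same way. Note that $d\le4m$ and $d\le2m'+3$. The block $\xi'$ will detect the presence of noise, and the block $\xi''$ will measure its intensity.

\emph{Step 1: the two detectors.} By Chernoff's bound, for $\Lambda>1$ the probability that $|G'|^2/m\notin[1/\Lambda,\Lambda]$ is at most $(\Lambda e^{1-\Lambda})^{m/2}+(e/\Lambda)^{m/2}$. Fix an absolute constant $\Lambda$ for which this is at most $1/(36m)$ for all $m\ge1$. Fix a smooth $b:\Reals\to[0,1]$ that equals $0$ on $[1/\Lambda,\Lambda]$ and $1$ outside $[1/(2\Lambda),2\Lambda]$. Put
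\[
\psi(\xi')\deq1-b(|\xi'|^2/m)^2,\qquad p\deq\Exp\,\psi(G')\ge1-\frac1{9d}.
\]
Then, for an absolute constant $C\ge1$,
\begin{align}\label{eq:psi}
\frac{1-p}p\le\frac1{8d}\le\frac\theta8,\qquad|\nabla\psi|^2\le\frac Cd(1-\psi),\qquad\int_0^\infty\psi(e^{-s}\xi')\dif s\le\log(2\Lambda).
\end{align}
Set
\[
\eps\deq(32C)^{-1/2},\qquad\gamma\deq\frac{\eps\delta\sqrt{m'}}{14},\qquad R(t)\deq\eps\sqrt{d\theta}\,r(t).
\]

If $m'\ge1$, let $\rho(\xi'')\deq\rho_0-\sqrt{m'}\exp(-|\xi''|^2/(2m'))$, which is bounded and has $|\nabla\rho|\le1$. Its Gaussian average is
\[
\bar\rho(\sigma)\deq\Exp\,\rho(\sigma G'')=\rho_0-\sqrt{m'}\,(1+\sigma^2/m')^{-m'/2},
\]
and we choose $\rho_0$ so that $\bar\rho(1-\delta/2)=0$. On $[1/2,1]$ we have $\bar\rho'\ge\frac14e^{-1/2}\sqrt{m'}\ge\sqrt{m'}/7$. Hence the equation
\[
\bar\rho(\sigma(t,z))=\gamma\tanh\big(\gamma z/r(t)\big)
\]
defines a Lipschitz function $\sigma$ with values in $[1-\delta,1]\subset[\sqrt{\lambda_0},1]$. We take $D\deq\diag(I_m,\sigma I_{m'})$. If $m'=0$, then $\gamma=0$, and we take $\rho=0$ and $D=I_m$.

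\emph{Step 2: the drift.} Fix a smooth function $\sat:\Reals\to[-2,2]$ with $0\le\sat'\le1$ and $\sat(z)=z$ on $[-1,1]$. Let $K>\max\{|M|,\sup|k|\}$. For $t\in[t_0,T]$, define
\[
u(t,z,\xi)\deq\Big(K+k+\frac{\nu-k}p\,\psi(\xi')\Big)R\sat(z/R)+\frac{\rho(\xi'')}r.
\]
For all other $t$, let $u=0$ and $k=-K$. We check the hypotheses of Lemma~\ref{lm:avg}.

On $[t_0,T]$ we have $-K+\partial_zu\le k+(\nu-k)\psi/p$, so (b) holds with $\Psi$ a multiple of $\psi$. For $t\le T'$, $\ell_k(t)^2$ equals the integrand in \eqref{eq:S3}, because sliding an interval into $[t_0,T]$ cannot decrease the integral of $k$ over it. For $t>T'$, $\ell_k(t)$ decreases to $0$ as $K\to\infty$. So (c) holds for all large $K$.

Outside $[t_0,T]$, the expression in (a) equals $-K<M$. Inside, by \eqref{eq:psi}, it is at most
\[
k+\frac{\nu-k}p\psi+\frac{2C\eps^2}{p^2}\theta w(\nu-k)^2(1-\psi)+\frac1{2w}
\ \le\ k+\frac{\nu-k}p\psi+\frac{M-k}4(1-\psi)+\frac1{2w},
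\]
where we used \eqref{eq:S1} and $p\ge1/2$. The right-hand side is affine in $\psi\in[0,1]$, so it suffices to check the endpoints. At $\psi=0$ it equals $M-\frac34(M-k)+\frac1{2w}\le M-\frac1{4w}$. For $\psi=1$, we first note that
\[
\theta(\nu-k)\le2(M-\nu).
\]
This is clear if $\nu-k\le M-\nu$. Otherwise $M-k\le2(\nu-k)$, and \eqref{eq:S1} gives $\theta(\nu-k)\le2/w\le2(M-\nu)$. So the value at $\psi=1$ is
\[
\nu+\frac{1-p}p(\nu-k)+\frac1{2w}\le M-\frac34(M-\nu)+\frac1{2w}\le M-\frac1{4w}.
\]
Since $w$ is bounded, (a) holds.

\emph{Step 3: the averaged process.} Before time $t_0$, $\bar Z$ is an Ornstein--Uhlenbeck process with rate $K$. Take $K$ so large that, for all $x$ in a set of $\pi$-measure at least $1/2$, the event
\begin{align}\label{eq:start}
|\eta_0|\le\frac{\eps}{8(1+\gamma)},\qquad\text{where }\eta_0\deq\bar Z_{t_0}/r(t_0),
\end{align}
has probability at least $1/2$. For $t\in[t_0,T]$ and $|z|\le R(t)$, the drift in \eqref{eq:avg} is exactly $\nu z+(\gamma/r)\tanh(\gamma z/r)$. Put $\tau(t)\deq\int_{t_0}^t\mathrm ds/w(s)$, and note that $\nu=\dot r/r$. Until $|\bar Z_t|$ first reaches $R(t)$, we therefore have $\bar Z_t=r(t)\eta_{\tau(t)}$, where
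\[
\mathrm d\eta_\tau=\gamma\tanh(\gamma\eta_\tau)\dif\tau+\mathrm d\tilde W_\tau
\]
for a Brownian motion $\tilde W$. This is the diffusion of \citet{benes}. By Girsanov's theorem, its law on $[0,\tau]$ has density $e^{-\gamma^2\tau/2}\cosh(\gamma\eta_\tau)/\cosh(\gamma\eta_0)$ with respect to Brownian motion started at $\eta_0$. So, given $\eta_0$, it has the law of $\eta_0+B_\tau\pm\gamma\tau$, where $B$ is a Brownian motion and the sign is chosen independently, with probabilities proportional to $e^{\pm\gamma\eta_0}$. Under \eqref{eq:start}, each sign has probability at least $1/3$.

Consider the event that the sign is $+$, that $|B|\le\eps/2$ on $[0,3]$, and that $B\ge\eps/4$ on $[1/6,3]$. Its probability is at least an absolute constant, because $\eps$ is one. Since $d\theta\ge1$ and $\delta\sqrt{m'}\le\sqrt{d\theta}$, on this event
\[
\max_{\tau\le3}|\eta_\tau|\le\frac{5\eps}8+3\gamma<\eps\sqrt{d\theta}.
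\]
By \eqref{eq:S2}, the barrier $R$ is then not reached by time $T$, and
\[
\frac{\bar Z_T}{r(T)}\ge\frac\eps8+\frac\gamma6\ge\frac\eps{84}\big(1+\delta\sqrt{m'}\big)\ge\frac\eps{168}\sqrt{d\theta}.
\]
The last step uses $\sqrt{d\theta}\le1+\delta\sqrt{2m'+3}\le2(1+\delta\sqrt{m'})$. The reflected event gives the same lower bound for $-\bar Z_T/r(T)$. Hence $\var[\bar Z_T]\ge c\,d\theta\,r(T)^2$ for all $x$ in a set of $\pi$-measure at least $1/2$, and Lemma~\ref{lm:avg} completes the proof.
\end{proof}

It remains to solve a deterministic problem: to find a schedule with $w(T')$ large.

\begin{proposition}\label{prop:schedule}
There is a schedule with $\theta w(T')\ge S\Gamma/32$.
\end{proposition}

\begin{proof}
Both cases below use a positive solution of
\begin{align}\label{eq:base}
\dot w=2Mw-2,\qquad\text{together with}\qquad k=\nu-\frac1{\theta w}.
\end{align}
For such a pair, $\nu=M-1/w$ and $\theta w(\nu-k)^2=\nu-k$, so \eqref{eq:S1} holds. The function $w$ is monotone, and $k$ is monotone in the same direction. Moreover,
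\begin{align}\label{eq:ident}
\exp\Big(2\int_s^tk\Big)=\frac{w(t)}{w(s)}\exp\Big(-\int_s^t\frac2{\theta w}\Big),\qquad\text{and hence}\qquad\int_0^t\exp\Big(2\int_s^tk\Big)\dif s\le\frac{\theta w(t)}2.
\end{align}
We also note that $\Sigma=\int_0^{T'}\exp(2\int_s^{T'}k)\dif s$ whenever $k$ is nondecreasing.

\emph{Case 1: $\Gamma\le5$.} Define $T'<T$ by $H(T')=\min\{H(T)/2,\,S/(5\theta)\}$. With $\check H(t)\deq\int_0^te^{-2Ms}\dif s=e^{-2Mt}H(t)$, take the solution
\[
w(t)=e^{2Mt}\big(4\check H(T')-2\check H(t)\big)
\]
of \eqref{eq:base}. Then $\int_0^{T'}\mathrm dt/w=\frac12\log2$, so \eqref{eq:S2} holds, and $w(T')=2H(T')$. We have $e^{2MT'}=1+2MH(T')\ge1/2$, since $H(T')\le1/(4|M|)$ when $M<0$. Thus $w(0)\le8H(T')$. If $w$ is nonincreasing, the identity in \eqref{eq:ident} gives $\Sigma\le\int_0^\infty e^{-2t/(\theta w(0))}\dif t=\theta w(0)/2$. If $w$ is nondecreasing, the inequality in \eqref{eq:ident} gives $\Sigma\le\theta w(T')/2$. In both cases $\Sigma\le4\theta H(T')<S$. Finally, $S\Gamma\le\min\{\theta H(T),5S\}$, so
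\[
\theta w(T')=\min\{\theta H(T),\,2S/5\}\ge\tfrac2{25}S\Gamma.
\]

\emph{Case 2: $\Gamma>5$.} Then $M>0$. Both $\Gamma$ and the definition of a schedule are unchanged if $t,T,T',S,w$ are multiplied by a constant and $M,k$ are divided by it, so we may assume that $M=1$. Put
\[
w_1\deq1+1/\theta\ge2,\qquad w_2\deq w_1(1+\Gamma/4)^2,\qquad A\deq\frac S{\Gamma-1}\ge1.
\]
We concatenate three phases, with $t$ measured from the start of each:
\[
\begin{array}{c|c|c|c}
\text{phase}&\text{duration}&w(t)&k(t)\\\hline
1&\frac12\log(2/\theta)&1+\frac12e^{2t}&1-w_1/w\\[2pt]
2&\Gamma/2&w_1(1+t/2)^2&0\\[2pt]
3&\frac12\log A&1+(w_2-1)e^{2t}&1-1/w
\end{array}
\]
The function $w$ is continuous, and $k$ is nondecreasing. Since $e^\Gamma-1\le\theta H(T)/S\le\theta e^{2T}/(2S)$, the total duration satisfies
\[
e^{2T'}=\frac{2Se^\Gamma}{\theta(\Gamma-1)}\le\frac{e^\Gamma}{(e^\Gamma-1)(\Gamma-1)}\,e^{2T}<e^{2T}.
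\]

We check \eqref{eq:S1}. Phase 1 is an instance of \eqref{eq:base}. In phase 2, $0<\nu=1/(2+t)\le1/2\le1-1/w$ and $\theta w\nu^2=\theta w_1/4\le1$. In phase 3, $k=\nu=1-1/w$.

The three phases contribute at most $1$, $1$, and $1/2$ to $\int\mathrm dt/w$. During the first $\frac12\log2$ units of time we have $w\le2$, so this integral is at least $\frac14\log2>\frac16$. This proves \eqref{eq:S2}. Using \eqref{eq:ident} in phase 1 and $k\le1$ in phase 3, we get
\[
\Sigma\le A\Big(\frac{\theta w_1}2+\frac\Gamma2+\frac12\Big)\le S\,\frac{\Gamma+3}{2(\Gamma-1)}<S.
\]
Finally, $\theta w(T')\ge\theta w_2A/2\ge\Gamma^2A/32\ge S\Gamma/32$.
\end{proof}

\section{Approximation of functions realized by neural SDEs}\label{sec:main}

We now return to the Monte Carlo approximation of $F$ by the average $\hat F_N$ of $N$ independent runs of \eqref{eq:SDE}. By \eqref{eq:Maurey}, its mean squared error is exactly $V_\pi(F)/N$. The results of Section~\ref{sec:bounds} determine the worst case:

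\begin{theorem}\label{thm:main}
Let $0<\lambda_0\le\lambda_1$, $T>0$, $S>0$, $M\in\Reals$, and $\alpha\in\Reals^d$, and let $\pi$ be any probability measure on $\Reals^d$. Define $H$ and $\theta$ by \eqref{eq:params}.
\begin{enumerate}
\item[(i)] For every $d\ge1$, every model that satisfies Assumption~\ref{as:main} with $M(f)\le M$ and $S_T(f)\le S$ obeys
\begin{align}\label{eq:main}
V_\pi(F)\le16\,|\alpha|^2d\lambda_1S\cdot\min\Big\{1+M_+S,\ \log\Big(1+\frac{\theta H(T)}S\Big)\Big\}.
\end{align}
\item[(ii)] For every $d\ge3$, there is such a model for which the reverse inequality holds with $16$ replaced by an absolute constant $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Proposition~\ref{prop:upper} to $h=\langle\alpha,\cdot\rangle$ and integrate over $\pi$. For (ii), rotate the state and divide it by $\sqrt{\lambda_1}$. This leaves $M(f)$, $S_T(f)$, and $\theta$ unchanged and replaces $\pi$ by its image. After factoring out $|\alpha|^2\lambda_1$, we are in the setting of Section~\ref{ssec:lower}, where Propositions~\ref{prop:realize} and~\ref{prop:schedule} give $\cV\ge c\,dS\Gamma$.
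\end{proof}

\noindent With $M=M(f)$ and $S=S_T(f)$, part (i) has exactly the hypotheses of Theorem~\ref{thm:VR}. It is at most linear in $d$, contains no moment of $\pi$, does not involve $\Lip(a)$, and stays bounded as $\lambda_0\to0$. It is never more than $16$ times the bound of Lemma~\ref{lm:known}, and it can be exponentially smaller. For instance, it is bounded uniformly in $T$ whenever $\sup_TS_T(f)<\infty$, whatever the sign of $M(f)$. For $d\ge3$, the two parts together have the following consequences.

\begin{enumerate}
\item \emph{The functional $S_T(f)$ alone does not control Maurey's constant.} With the other parameters fixed, the worst case grows linearly in $M$ as $M\to\infty$. This is so even for $d=3$ and $g=I_3$.

\item \emph{There is a threshold for dimension-free approximation.} With $\lambda_1,T,M,S$ fixed, the worst case is comparable to $|\alpha|^2d\theta$, up to factors that depend only on these four parameters. For $|\alpha|=1$, it stays bounded as $d\to\infty$ if and only if $\lambda_1/\lambda_0=1+O(d^{-1/2})$.

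\item \emph{For additive noise in high dimension, stability of the flow does not help.} If $\lambda_0=\lambda_1$ and $d\ge H(T)/S$, the worst case is of order $|\alpha|^2\lambda_1H(T)$, as it would be with no constraint on $S_T(f)$.
\end{enumerate}

We note three limits of the theorem. We do not know whether part (ii) holds for $d\le2$. The lower bound concerns independent sampling, and not the best choice of $N$ paths. Also, the class $\cM$ puts no numerical bound on $\Lip(f)$ or $\Lip(a)$, and the drifts built in Section~\ref{ssec:lower} have large Lipschitz constants. The next example shows that neither the factor $d$ nor the factor $\Gamma$ is an artifact of this freedom.

\subsection{Example: a stochastic recurrent ReLU net}

Let $d\ge3$, $n=d-2$, and $L\ge1/T$. Consider a net with $n$ leaky hidden units $Y$, a unit $\zeta$ that sets their noise level, and an output unit $Z$:
\begin{align*}
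\mathrm dZ_t&=\frac L{\sqrt n}\sum_{i=1}^n(Y^i_t)_+\dif t+\mathrm dW^1_t,\\
\mathrm d\zeta_t&=\mathrm dW^2_t,\\
\mathrm dY_t&=-LY_t\dif t+\sqrt{q(\zeta_t)}\dif W'_t,\qquad q(\zeta)\deq\tfrac34+\tfrac14\tanh(\zeta/\sqrt T).
\end{align*}
The readout is $Z_T$. Assumption~\ref{as:main} holds with $\lambda_0=1/2$ and $\lambda_1=1$, and the bounds $\Lip(f)\le\sqrt2L$ and $\Lip(a)\le1/(4\sqrt T)$ do not depend on $d$. The noise-free flow is
\[
\varphi_t(z,\zeta,y)=\Big(z+\frac{1-e^{-Lt}}{\sqrt n}\sum_{i=1}^n(y_i)_+,\ \zeta,\ e^{-Lt}y\Big),
\]
so $1\le\ell(t)\le2$ and $T\le S_T(f)\le4T$. Maximizing $L(v_1v_2-v_2^2)$ over the unit circle gives $M(f)=\frac{\sqrt2-1}2L$. The bound of Lemma~\ref{lm:known} is therefore exponential in $LT$. In contrast, \eqref{eq:main} with $M=L$ and $S=4T$ gives $V_\pi(F)\le320\,dLT^2$.

This is the correct order when $\pi$ is the point mass at the origin. Given the path of $\zeta$, the vector $Y_t$ is $N(0,v_tI_n)$ with
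\[
v_t=\int_0^te^{-2L(t-s)}q(\zeta_s)\dif s\le\frac1{2L}.
\]
Hence $\Exp[Z_T\,|\,\zeta]=\kappa L\sqrt n\int_0^T\sqrt{v_t}\dif t$, where $\kappa$ is the mean of the positive part of a standard Gaussian. Gaussian integration by parts gives
\[
\cov(Z_T,\zeta_T)=\kappa L\sqrt n\;\Exp\int_0^T\frac1{2\sqrt{v_t}}\int_0^te^{-2L(t-s)}q'(\zeta_s)\,s\dif s\dif t\ge c\sqrt{nL}\,T^{3/2}.
\]
Here we used that $q'\ge0$, that $\Exp\,q'(\zeta_s)\ge c/\sqrt T$ for $s\le T$, and that $\int_0^T\int_0^te^{-2L(t-s)}s\dif s\dif t\ge cT^2/L$ for $LT\ge1$. By Cauchy--Schwarz, $\var[Z_T]\ge\cov(Z_T,\zeta_T)^2/T$, and so
\[
V_\pi(F)\asymp dLT^2\asymp d\,S_T(f)\big(1+M(f)S_T(f)\big).
\]

\end{document}
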